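# The size of the largest classes of nonconvex problems with strong duality

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linear spaces of functions of $n$ real variables in which strong duality holds for every problem with $m$ inequality constraints that has finite value and satisfies the Slater condition and a coercivity condition. We assume that the functions have second-order expansions at one interior point, and that the space contains the constants and a coercive function with a nondegenerate, well-posed global minimum there, such as $|x|^2$. We determine the largest dimension of such a space up to an error $O(n)$, uniformly in $m$. It is $n^2/(2\tau_m)+O(n)$, where $\tau_m\sim 2m$ is explicit. If the space also contains the linear functions, then $m\le n$, and for $m\ge3$ the largest dimension is $n^2/(8\lceil m/4\rceil^2)+O(n)$. Thus no such space, quadratic or not, exceeds the real, complex and quaternionic quadratic matrix programs by more than $O(n)$ dimensions. The proof degenerates a space of Hessians to the span of a homogeneous cone. A converse to Dines' theorem for any number of quadratic forms follows.

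**Keywords** Strong duality · Nonconvex optimization · S-lemma · Joint-range convexity · Homogeneous cones

**Mathematics Subject Classification** Primary: 90C26 · 90C46 · 90C20 · 15A63

## 1 Introduction and formulation of the problem

Let $C\subseteq\mathbb R^n$ and $f,g_1,\dots,g_m:C\to\mathbb R$. We are concerned with the problem

$$\mu\doteq\inf\{f(x):\ g_1(x)\le0,\dots,g_m(x)\le 0,\ x\in C\}\tag{P}$$

and with its Lagrangian dual

$$\nu\doteq\sup_{\lambda\in\mathbb R^m_+}\ \inf_{x\in C}\Big[f(x)+\sum_i\lambda_ig_i(x)\Big].\tag{D}$$

*Strong duality* means that $\mu=\nu$ and the supremum is attained. For finite $\mu$, it says that $f+\sum_i\lambda_ig_i\ge\mu$ on $C$ for some $\lambda\in\mathbb R^m_+$.

For an individual problem with one constraint, this property was completely characterized by Flores-Bazán, Flores-Bazán and Vera [12]. Related characterizations appear in [9,13,16,23]. In applications one wants a whole class of problems in which a constraint qualification suffices. Thus the criterion of [12] is applied there to quadratic forms, by means of an extension of Dines' theorem [10].

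Several such nonconvex classes are known. Real quadratic functions admit one constraint, by the S-lemma [20], and complex ones admit two [4,14]. Quadratic matrix programs with $q$ columns admit $q$ constraints [3,26]. Without linear terms more constraints are allowed, by the results of Polyak [21], Au-Yeung and Poon [1], Barvinok [2] and Pataki [19]; see also [11]. These results are sufficient conditions. They leave open whether much larger classes, perhaps not quadratic at all, have the same property. We show that, for linear spaces of functions satisfying two mild assumptions, they do not.

Call a function *coercive* if its sublevel sets are bounded. Let $0\in\operatorname{int}C$. By a *class* we mean a linear space $\mathcal V$ of real functions on $C$ such that:

- **(H1)** each $f\in\mathcal V$ has an expansion $f(x)=f(0)+\langle\nabla f(0),x\rangle+x^\top A_fx+o(|x|^2)$, with $A_f$ symmetric;
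- **(H2)** $\mathcal V$ contains the constants and a coercive function $u$ with $u(0)=0$ and $u(x)\ge\kappa\min\{|x|^2,1\}$ on $C$, for some $\kappa>0$.

No regularity is required away from the origin. A class is *tiltable* if the gradients $\nabla f(0)$, $f\in\mathcal V$, fill $\mathbb R^n$. This is the case when it is closed under linear perturbations.

Problem (P) is *regular* if some $\bar x\in C$ satisfies $g_i(\bar x)<0$ for all $i$, and some nonnegative combination of $f,g_1,\dots,g_m$ is coercive. The property under study is

- **(SD$_m$)** strong duality holds for every regular problem with finite value, at most $m$ constraints, and data in $\mathcal V$.

Upper bounds under (SD$_m$) apply, in particular, to classes in which the Slater condition alone suffices.

Let $N(n,m)$ be the supremum of the dimensions of classes with (SD$_m$), over all $C\subseteq\mathbb R^n$. Let $N_{\rm t}(n,m)$ be the same supremum for tiltable classes. With $\delta$ ranging over $\{1,2,4\}$ and $q$ over the positive integers, set

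$$\tau_m\doteq\min\Big\{\delta q^2:\ \frac{(q+1)(\delta q+2)}2>m\Big\},\qquad \sigma_m\doteq\min\{\delta q^2:\ \delta q\ge m\}.\tag{1.1}$$

Then $\tau_m=2m-O(\sqrt m)$, and $\sigma_m=4\lceil m/4\rceil^2$ for $m\ge3$.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\tau_m$ | 1 | 1 | 2 | 4 | 4 | 8 | 8 | 8 | 9 | 16 |
| $\sigma_m$ | 1 | 2 | 4 | 4 | 16 | 16 | 16 | 16 | 36 | 36 |

Our main result, Theorem 6.4, states that

$$N(n,m)=\frac{n^2}{2\tau_m}+O(n),\qquad N_{\rm t}(n,m)=\frac{n^2}{2\sigma_m}+O(n)\quad(m\le n\text{ in the second formula}),$$

with explicit absolute constants. The first formula says that the rank bounds of [1,2,19] yield, to leading order, the largest classes that exist. The second shows that in the tiltable case three constraints cost as much as four, and five as much as eight. The numbers $\delta=1,2,4$ are the dimensions of $\mathbb R$, $\mathbb C$ and $\mathbb H$. No algebraic structure is assumed: these algebras arise from strong duality itself. We do not determine the exact linear term or classify the extremal classes.

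The lower bounds come from known constructions. Our contribution is the matching upper bounds. The closest earlier bound we know of is Kuiper's bound on the codimension of a tight immersion [18], whose idea we use in Lemma 3.1.

Sect. 2 fixes the notation. In Sect. 3 we pass from a class to a space of symmetric matrices, and in Sect. 4 from that space to a homogeneous one. Sect. 5 estimates the dimension of the latter. Sect. 6 treats the quadratic classes and proves the main theorem. Sect. 7 gives applications to joint ranges and to tight immersions.

## 2 Basic notations and preliminaries

We write $\mathbb S^n$ for the real symmetric matrices with the trace inner product. The notations $A\succeq0$ and $A\succ0$ mean positive semidefinite and positive definite. A linear subspace $L\subseteq\mathbb S^n$ is *definite* if it contains some $A\succ0$. The definite subspaces of dimension $d$ form an open subset $\mathcal G_d$ of a Grassmannian. The group $GL_n(\mathbb R)$ acts on it by congruence, $g\cdot L\doteq gLg^\top$.

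Two properties of a definite space $L$ will be used.

- **(Y$_m$)** If $A_1,\dots,A_m\in L$ and $\max_ix^\top A_ix>0$ for all $x\ne0$, then some nonnegative combination of the $A_i$ is positive definite.
- **(M$_m$)** Every singular $A\in L$ with $A\succeq0$ satisfies $\dim\ker A\ge m$.

The first is a strict form of Yuan's alternative [27] for $m$ matrices. The second, applied to $A=0$, forces $m\le n$.

**Lemma 2.1** *Each of* (Y$_m$) *and* (M$_m$) *defines a congruence-invariant, relatively closed subset of $\mathcal G_d$.*

*Proof* Invariance is clear. Let $L_k\to L$ in $\mathcal G_d$. Fix $B\in L$ with $B\succ0$, and $B^k\in L_k$ with $B^k\to B$.

Assume that the $L_k$ satisfy (Y$_m$), and that no nonnegative combination of $A_1,\dots,A_m\in L$ is positive definite. By separation, there is $Z\succeq0$, $Z\neq0$, with

$$\langle A_i,Z\rangle\le0\quad\text{for all }i.\tag{2.1}$$

Take $A_i^k\in L_k$ with $A_i^k\to A_i$, and $\varepsilon>0$. For large $k$ we have $\langle A_i^k-\varepsilon B^k,Z\rangle<0$ for all $i$. So (Y$_m$) gives a unit vector $x_k$ with $x_k^\top(A_i^k-\varepsilon B^k)x_k\le0$ for all $i$. Letting $k\to\infty$ and then $\varepsilon\to0$, we get a unit vector $x$ with $\max_ix^\top A_ix\le0$.

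Assume that the $L_k$ satisfy (M$_m$), and let $A\in L$ be singular with $A\succeq0$. Take $A^k\in L_k$ with $A^k\to A$. For large $k$, let $t_k$ be the least root of $\det(A^k-tB^k)$. Then $t_k\to0$, and $A^k-t_kB^k$ is singular and semidefinite. Its rank is at most $n-m$, and hence so is that of $A$. □

We also need two standard facts. A matrix group is *triangular* if all its elements are upper triangular in a common real basis.

- **(F1)** The orbits of the congruence action are semialgebraic. For a nonempty semialgebraic set $O$, one has $\dim(\overline O\setminus O)<\dim O$ [6, Proposition 2.8.13].
- **(F2)** In a real algebraic group $G\subseteq GL_n(\mathbb R)$, every connected triangular subgroup lies in a closed connected triangular subgroup $T$ with $G/T$ compact [24], [7, Sects. 8 and 9].

## 3 Reducing a class of problems to a space of quadratic forms

Let $\mathcal V$ be a class with (SD$_m$), $m\ge1$. Set

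$$\mathcal V_0\doteq\{f\in\mathcal V:\ f(0)=0,\ \nabla f(0)=0\},\qquad L(\mathcal V)\doteq\{A_f:\ f\in\mathcal V_0\}.$$

By (H2), $u\in\mathcal V_0$ and $A_u\succ0$, so $L(\mathcal V)$ is definite. After a linear change of variables we may suppose that $A_u=I$. For $0<\eta<\kappa$, the set $C_\eta\doteq\{x\in C:u(x)\le\eta\}$ lies in the ball $|x|^2\le\eta/\kappa$.

**Lemma 3.1** *If $f\in\mathcal V_0$ and $A_f\succeq0$, then $f\ge0$ on $C$. In particular, $f\mapsto A_f$ is injective on $\mathcal V_0$.*

*Proof* Given $\varepsilon>0$, we have $f+\varepsilon u\ge0$ on $C_\eta$ for small $\eta$. The problem of minimizing $f+\varepsilon u$ subject to $u-\eta\le0$ is regular and has value $0$. Hence $f+\varepsilon u+\lambda(u-\eta)\ge0$ on $C$ for some $\lambda\ge0$. Evaluation at $0$ gives $\lambda=0$, and we let $\varepsilon\to0$. If $A_f=0$, the conclusion applies to both $f$ and $-f$. □

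**Theorem 3.2** *Let $\mathcal V$ be a class with* (SD$_m$). *Then:*

(a) $\dim\mathcal V\le\dim L(\mathcal V)+n+1$;

(b) *$L(\mathcal V)$ satisfies* (Y$_m$);

(c) *if $\mathcal V$ is tiltable, $L(\mathcal V)$ satisfies* (M$_m$).

*Proof* (a): This follows from Lemma 3.1, since $\mathcal V_0$ has codimension at most $n+1$.

(b): Let $f_1,\dots,f_m\in\mathcal V_0$ and $\varepsilon>0$ satisfy $\max_ix^\top A_{f_i}x\ge2\varepsilon|x|^2$ for all $x$. For small $\eta$ we have $\max_if_i\ge\varepsilon u$ on $C_\eta$. By Lemma 3.1, there is $M>0$ with $f_i+Mu\ge u$ on $C$ for all $i$. Consider

$$\inf\{-u(x):\ f_i(x)+Mu(x)-\eta\le0,\ i=1,\dots,m,\ x\in C\}.$$

This problem is regular. Its feasible points lie in $C_\eta$, and therefore satisfy $(M+\varepsilon)u\le\eta$. So there is $\lambda=\lambda(\eta)\in\mathbb R^m_+$ with

$$-u+\sum_i\lambda_i(f_i+Mu-\eta)\ge-\frac{\eta}{M+\varepsilon}\quad\text{on }C.$$

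Evaluation at $0$ gives $\sum_i\lambda_i\le1/(M+\varepsilon)$. A cluster point $\bar\lambda$ of $\lambda(\eta)$ as $\eta\to0$ then satisfies

$$\sum_i\bar\lambda_if_i\ge\Big(1-M\sum_i\bar\lambda_i\Big)u\ge\frac{\varepsilon}{M+\varepsilon}\,u\quad\text{on }C.$$

Hence $\sum_i\bar\lambda_iA_{f_i}\succ0$.

(c): Suppose that $f\in\mathcal V_0$, $A_f\succeq0$, and $E\doteq\ker A_f$ has dimension $k$ with $1\le k<m$. Write $x=y+z$ with $y\in E$, $z\in E^\perp$. After scaling $f$, we have $x^\top A_fx\ge2|z|^2$.

Choose vectors $a_0,\dots,a_k$ that span $E$ and sum to zero. Then $\max_i\langle a_i,x\rangle\ge c|y|$ for some $c>0$. Since $\mathcal V$ is tiltable, there are $h_i\in\mathcal V$ with $h_i(0)=0$, $\nabla h_i(0)=a_i$ and $\sum_ih_i=0$. Consider

$$\inf\{f(x)-u(x):\ u(x)+h_i(x)-\eta\le0,\ i=0,\dots,k,\ x\in C\}.$$

There are at most $m$ constraints, and their sum is $(k+1)(u-\eta)$. Thus the problem is regular and its feasible points lie in $C_\eta$. At such a point, $\langle a_i,x\rangle\le\eta+O(|x|^2)=O(\eta)$ for all $i$, so $|y|=O(\eta)$. For small $\eta$ it follows that

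$$f(x)-u(x)\ge|z|^2-|y|^2+o(|x|^2)\ge-2|y|^2\ge-c'\eta^2,$$

with $c'$ independent of $\eta$. Strong duality gives multipliers $\lambda_i\ge0$ such that

$$f-u+\sum_i\lambda_i(u+h_i-\eta)\ge-c'\eta^2\quad\text{on }C.$$

Evaluation at $0$ yields $\sum_i\lambda_i\le c'\eta$. Letting $\eta\to0$, we obtain $f\ge u$ on $C$. Then $A_f\succeq I$, a contradiction. □

## 4 Degeneration to a homogeneous cone

Let $\mathbb R^n=E_1\oplus\dots\oplus E_t$ be an orthogonal decomposition into nonzero subspaces, and let $I_i$ be the orthogonal projection onto $E_i$. We identify a linear map $v:E_j\to E_i$ with the $n\times n$ matrix that extends it by zero.

Suppose that subspaces $W_{ij}\subseteq\operatorname{Hom}(E_j,E_i)$, $i<j$, satisfy:

- **(V1)** $W_{ij}W_{jl}\subseteq W_{il}$ for $i<j<l$;
- **(V2)** $W_{il}W_{jl}^\top\subseteq W_{ij}$ for $i<j<l$;
- **(V3)** $vv^\top\in\mathbb RI_i$ for $v\in W_{ij}$.

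We then call

$$L=\Big\{\sum_ia_iI_i+\sum_{i<j}(v_{ij}+v_{ij}^\top):\ a_i\in\mathbb R,\ v_{ij}\in W_{ij}\Big\}\tag{4.1}$$

a *Vinberg space*. Up to the order of the blocks, this is Ishi's matrix form [15] of Vinberg's description of homogeneous cones [25].

The next theorem reduces our extremal problems to such spaces. The idea of obtaining a cocompact automorphism group from a closed orbit goes back to Benzécri [5].

**Theorem 4.1** *Every nonempty, congruence-invariant, relatively closed set $\mathcal F\subseteq\mathcal G_d$ contains a Vinberg space.*

*Proof* Choose an orbit $O\subseteq\mathcal F$ of least dimension. A point of $\mathcal G_d\cap(\overline O\setminus O)$ would belong to $\mathcal F$, and its orbit would lie in $\overline O\setminus O$. By (F1) this is impossible, so $O$ is closed in $\mathcal G_d$.

*Step 1: block decomposition.* Given an orthogonal decomposition into $t$ nonzero subspaces, let $D$ be the group of matrices $\sum_is_iI_i$, $s_i>0$. Choose $L\in O$ and a decomposition such that $I\in L$ and $L$ is $D$-invariant, with $t$ as large as possible. Such a choice exists for $t=1$.

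The group $D$ multiplies the $(i,j)$ block by $s_is_j$. Hence $L$ is the direct sum of its block parts $L_{ij}$, $i\le j$, and $I_i\in L_{ii}$. We claim that $L_{ii}=\mathbb RI_i$.

Otherwise, $L_{ii}$ contains a nonzero $A\succeq0$ whose kernel $E'$ in $E_i$ is nonzero. Let $g_s$ act as multiplication by $s$ on $E'$ and as the identity on its orthogonal complement. The Plücker vector of $g_s\cdot L$ is a polynomial in $s$. Its leading coefficient represents the limit $L'\doteq\lim_{s\to\infty}g_s\cdot L$, which is invariant under $D$ and all $g_s$.

The space $L'$ contains $A$, the $I_j$ with $j\ne i$, and the projection onto $E'$, which is $\lim s^{-2}g_sI_ig_s$. The sum $B$ of these matrices is positive definite, so $L'\in O$. Moreover, $B$ is block diagonal for the decomposition obtained by splitting $E'$ off $E_i$. Then $B^{-1/2}\cdot L'$ contradicts the maximality of $t$. This proves the claim.

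*Step 2: homogeneity.* Let $G$ be the stabilizer of $L$, and let $\Omega\doteq\{A\in L:A\succ0\}$. The $d$-dimensional subspaces containing $I$ form a compact subset of $\mathcal G_d$. Hence $O_I\doteq\{L'\in O:I\in L'\}$ is compact. Since $O$ is locally compact, the orbit map $GL_n(\mathbb R)\to O$ is open. So $O_I\subseteq\mathcal B\cdot L$ for a compact set $\mathcal B\subseteq GL_n(\mathbb R)$.

For $A\in\Omega$ we have $A^{-1/2}\cdot L=b\cdot L$ with $b\in\mathcal B$. Then $g\doteq b^{-1}A^{-1/2}$ belongs to $G$, and $gAg^\top=(b^\top b)^{-1}$. Thus a fixed compact subset of $\Omega$ meets every $G$-orbit.

By (F2), there is a closed connected triangular group $T$ with $D\subseteq T\subseteq G$ and $G/T$ compact. Consequently $\Omega/T$ is compact. The action of $T$ on $\Omega$ is proper, because $T$ is closed in $GL_n(\mathbb R)$. The elements of $T$ have positive eigenvalues, so $T$ has no nontrivial compact subgroup. Therefore the action is free and $T$ is contractible.

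Since $\Omega$ is convex, the homotopy sequence of the bundle $\Omega\to\Omega/T$ shows that $\Omega/T$ is weakly contractible. It is also a compact manifold without boundary, so it has a nonzero fundamental class modulo $2$. Hence it is a point. It follows that $g\mapsto gg^\top$ is a diffeomorphism from $T$ onto $\Omega$. If $\mathfrak t$ is the Lie algebra of $T$, we obtain

$$L=\{X+X^\top:X\in\mathfrak t\},\qquad XA+AX^\top\in L\quad(X\in\mathfrak t,\ A\in L).\tag{4.2}$$

*Step 3: the axioms.* The algebra $\mathfrak t$ contains every $I_i$. It is therefore the sum of its block diagonal part and the spaces $W_{ij}\doteq\mathfrak t\cap\operatorname{Hom}(E_j,E_i)$, $i\ne j$.

For $v\in W_{ij}$, take $X=v$ and $A=v+v^\top$ in (4.2). This gives $2vv^\top\in L_{ii}=\mathbb RI_i$, which is (V3). In particular, a nonzero $v$ maps $E_j$ onto $E_i$.

Each such $v$ equals the commutator $[I_i,v]$. So it is strictly upper triangular in a basis that triangularizes $\mathfrak t$. A cycle of nonzero spaces $W_{i_1i_2},\dots,W_{i_pi_1}$ would thus produce a nilpotent map of $E_{i_1}$ onto itself, which is impossible. We may therefore renumber the blocks so that $W_{ij}=0$ for $i>j$. Then (4.2) gives (4.1).

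Let $i<j<l$ and $w\in W_{jl}$. For $v\in W_{ij}$ we have $vw=[v,w]\in\mathfrak t$, which is (V1). For $v\in W_{il}$, take $X=v$ and $A=w+w^\top$ in (4.2). We get $vw^\top+wv^\top\in L$, which is (V2). □

## 5 Estimating the dimension

### 5.1 Free sets and division algebras

Let $L$ be the Vinberg space (4.1). Set

$$k_i\doteq\dim E_i,\qquad d_{ij}\doteq\dim W_{ij},\qquad r_i\doteq1+\sum_{j>i}d_{ij}.$$

Then $n=\sum_ik_i$ and $\dim L=\sum_ir_i$. Write $i\prec j$, and call $i$ a *predecessor* of $j$, if $i<j$ and $W_{ij}\ne0$.

By (V3), nonzero elements of the spaces $W_{ij}$ are surjective. So the product of nonzero elements of $W_{ij}$ and $W_{jl}$ is nonzero, and (V1) gives

$$i\prec j\prec l\ \Longrightarrow\ i\prec l\ \text{ and }\ d_{il}\ge\max\{d_{ij},d_{jl}\}.\tag{5.1}$$

Minimal elements of a set of indices are understood with respect to $\prec$.

A set $S\subseteq\{1,\dots,t\}$ is *free* if

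$$\sum_{i\in S,\ i<j}d_{ij}<k_j\quad\text{for all }j\in S.$$

For instance, the minimal elements of any set of indices form a free set. A *frame* on $S$ is a family of unit vectors $x_i\in E_i$, $i\in S$, such that $x_i^\top vx_j=0$ for all $i<j$ in $S$ and all $v\in W_{ij}$.

**Lemma 5.1** *A set $S$ is free if, and only if, it has a frame. In that case, for every index $j$, the spaces*

$$U_{ij}\doteq\{v^\top x_i:v\in W_{ij}\}\subseteq E_j\qquad(i\in S,\ i<j)$$

*are mutually orthogonal and $\dim U_{ij}=d_{ij}$. Moreover, $\sum_{i\in S}r_i\le n$.*

*Proof* If $S$ is free, choose the vectors $x_j$ in increasing order of $j$, each orthogonal to the spaces $U_{ij}$ already defined. This gives a frame.

Conversely, let a frame be given. By (V3), $v\mapsto v^\top x_i$ is injective. Let $i<i'<j$ with $i,i'\in S$, and let $v\in W_{ij}$, $w\in W_{i'j}$. Then $\langle v^\top x_i,w^\top x_{i'}\rangle=x_i^\top vw^\top x_{i'}=0$ by (V2). If $j\in S$, the vector $x_j$ is orthogonal to all these spaces. Hence, for every $j$,

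$$\mathbf 1_S(j)+\sum_{i\in S,\ i<j}d_{ij}\le k_j .$$

So $S$ is free, and summing over $j$ gives the last assertion. □

Let $\mathcal A_j$ be the algebra generated by $I_j$ and the products $w'w^\top$ with $w,w'\in W_{jl}$, $l>j$. It is closed under transposition. By (V1) and (V2),

$$W_{ij}\mathcal A_j\subseteq W_{ij}\quad(i<j).\tag{5.2}$$

Write $I_j$ as a sum of as many nonzero, mutually orthogonal, symmetric projections of $\mathcal A_j$ as possible. Let $\mathcal P_j$ be the set of these projections.

For $P\in\mathcal P_j$, set $\mathbb F_P\doteq P\mathcal A_jP$. Every symmetric element of $\mathbb F_P$ is a multiple of $P$, since otherwise its spectral projections would split $P$. Thus $aa^\top$ is a positive multiple of $P$ for each nonzero $a\in\mathbb F_P$, and $\mathbb F_P$ is a division algebra. By Frobenius' theorem, its dimension $\delta_P$ is $1$, $2$ or $4$. The range of $P$ is a vector space over $\mathbb F_P$, so

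$$\operatorname{rank}P=\delta_Pq_P$$

for a positive integer $q_P$. By (5.2), $W_{ij}$ is the direct sum of the spaces $W_{ij}P$, $P\in\mathcal P_j$.

**Lemma 5.2** *Let $P\in\mathcal P_j$.*

(a) *For $l>j$, one has $d_{jl}\le\delta_P\lfloor k_l/\operatorname{rank}P\rfloor\le k_l/q_P$.*

(b) *If $i<j$ and $W_{ij}P\ne0$, then $\operatorname{rank}P\ge k_i$.*

(c) *If $S\subseteq\{1,\dots,j-1\}$ is free, then $\sum_{i\in S}\dim(W_{ij}P)\le\operatorname{rank}P$. In particular, at most $q_P$ indices $i\in S$ satisfy $W_{ij}P\ne0$.*

*Proof* (a): The map $w\mapsto Pw$ is injective on $W_{jl}$, because nonzero elements are surjective. Let $W$ be the left $\mathbb F_P$-space spanned by $PW_{jl}$. For $w,w'\in W$ we have $w'w^\top\in\mathbb F_P$. The Gram–Schmidt process gives an $\mathbb F_P$-basis $w_1,\dots,w_\rho$ of $W$ with $w_aw_a^\top=P$, and $w_aw_b^\top=0$ for $a\neq b$. The ranges of the $w_a^\top$ are mutually orthogonal subspaces of $E_l$, each of dimension $\operatorname{rank}P$. Hence $\rho\operatorname{rank}P\le k_l$, while $d_{jl}\le\delta_P\rho$.

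(b): A nonzero $vP$ belongs to $W_{ij}$, so it has rank $k_i$.

(c): Take a frame on $S$. The spaces $\{v^\top x_i:v\in W_{ij}P\}$ lie in the range of $P$. By Lemma 5.1 they are mutually orthogonal and have dimensions $\dim(W_{ij}P)$. These dimensions are multiples of $\delta_P$, since $W_{ij}P$ is a right $\mathbb F_P$-space. □

### 5.2 The case of large kernels

**Theorem 5.3** *If a definite space $L\subseteq\mathbb S^n$ satisfies* (M$_m$), *then*

$$\dim L\le\frac{n^2}{2\sigma_m}+n.$$

*Proof* By Lemma 2.1 and Theorem 4.1, we may suppose that $L$ is a Vinberg space. Applying (M$_m$) to $I-I_i$ gives $k_i\ge m$ for all $i$. The minimal indices form a free set, so they contribute at most $n$ to $\sum_ir_i$.

Let $j$ be nonminimal. Choose $i\prec j$ and $P\in\mathcal P_j$ with $W_{ij}P\ne0$. Lemma 5.2(b) gives $\delta_Pq_P\ge m$, and hence $k_jq_P\ge\delta_Pq_P^2\ge\sigma_m$. By Lemma 5.2(a),

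$$d_{jl}\le k_jk_l/\sigma_m\quad\text{for all }l>j.$$

Let $t'$ be the number of nonminimal indices and $n'$ the sum of their sizes $k_j$. Since $d_{jl}\neq0$ only for nonminimal $l$, these indices contribute at most $t'+n'^2/(2\sigma_m)$. We have $mt'\le n'\le n-m$ and $\sigma_m\le m^2$. Therefore

$$n^2-n'^2\ge2mn'\ge2\sigma_mt',$$

and their contribution is at most $n^2/(2\sigma_m)$. □

### 5.3 The general case

Under (Y$_m$) the blocks may be small, and the following lemma replaces the inequality $k_i\ge m$. Let $L_S$ consist of the matrices (4.1) that involve only blocks with indices in $S$. Call $S$ *small* if

$$\dim L_S=|S|+\sum_{i,j\in S,\ i<j}d_{ij}\le m.$$

**Lemma 5.4** *If a Vinberg space satisfies* (Y$_m$), *then every small set is free.*

*Proof* Let $S\ne\emptyset$ be small. The subspace $L_S^0$ of $L_S$ defined by $\sum_{i\in S}a_i=0$ has dimension at most $m-1$. Choose $B_1,\dots,B_m$ that span $L_S^0$ and sum to zero, and set $A_p\doteq B_p+\sum_{i\notin S}I_i$.

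No combination of the $A_p$ is positive definite, since its diagonal coefficients on $S$ sum to zero. By (Y$_m$), there is $x\ne0$ with $x^\top A_px\le0$ for all $p$. Summing over $p$ shows that $I_ix=0$ for $i\notin S$, and then that $x^\top B_px=0$ for all $p$.

The space $L_S^0$ contains $I_i-I_j$ and $v+v^\top$ for all $i<j$ in $S$ and $v\in W_{ij}$. So the vectors $I_ix$, $i\in S$, have the same nonzero length, and after scaling they form a frame. □

**Theorem 5.5** *If a definite space $L\subseteq\mathbb S^n$ satisfies* (Y$_m$), *then*

$$\dim L\le\frac{n^2}{2\tau_m}+7n.$$

*Proof* For $m\le2$ we have $\tau_m=1$, and the bound is trivial. Let $m\ge3$, and let $q_0\ge2$ be the largest integer with $q_0(q_0+1)/2\le m$. The pair $(1,q_0)$ is admissible in the definition of $\tau_m$, so

$$\tau_m\le q_0^2\le2m-q_0\le2(m-1).\tag{5.3}$$

By Lemma 2.1 and Theorem 4.1, we may suppose that $L$ is a Vinberg space. Define

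$$\beta_j\doteq\min\{k_l/d_{jl}:\ j\prec l\},\qquad\pi_j\doteq k_j\beta_j,$$

with $\min\emptyset=+\infty$. By Lemma 5.2(a) and (5.1),

$$\beta_j\ge q_P\quad(P\in\mathcal P_j),\qquad\quad \beta_i\le\beta_j\quad(i\prec j).\tag{5.4}$$

If $\pi_j\ge\tau_m$, then $d_{jl}\le k_jk_l/\tau_m$ for all $l>j$. These indices contribute at most $n+n^2/(2\tau_m)$ to $\sum_jr_j$. The remaining indices lie in

$$S_0\doteq\{j:\pi_j<m-1\}\quad\text{or}\quad S_1\doteq\{j:m-1\le\pi_j<\tau_m\}.$$

By Lemma 5.1, it suffices to cover $S_0$ by two free sets and $S_1$ by four.

*Step 1: the set $S_0$.* We claim that

$$\sum_{i<j}d_{ij}\le k_j\quad\text{for all }j\in S_0.\tag{5.5}$$

If this fails for $j$, then $\sum_{i<j}\dim(W_{ij}P)>\operatorname{rank}P$ for some $P\in\mathcal P_j$. By Lemma 5.2(c), the set $\{i<j:W_{ij}P\ne0\}$ is not free, and so it is not small. Let $J=\{i_1<\dots<i_{h+1}\}$ be a subset of least cardinality that is not small. Singletons are small, so $h\ge1$.

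The set $\{i_1,\dots,i_h\}$ is small, hence free. Lemmas 5.1 and 5.2(c) give

$$\sum_{a=1}^hd_{i_aj}\le k_j,\qquad h\le q_P\le\beta_j.$$

All elements of $J$ are predecessors of $j$. Thus $d_{i_aj}\ge1$, and $d_{i_ai_b}\le d_{i_aj}$ for $a<b$ by (5.1). Consequently,

$$m+1\le\dim L_J\le h+1+\sum_{a=1}^h(h+1-a)\,d_{i_aj}\le h+1+hk_j-\frac{h(h-1)}2\le hk_j+2\le\pi_j+2.$$

This contradicts $j\in S_0$, and (5.5) is proved.

The minimal elements of $S_0$ form a free set. Every other $j\in S_0$ has one of them as a predecessor, so omitting them from the sum makes (5.5) strict. Hence the other elements of $S_0$ also form a free set.

*Step 2: the set $S_1$.* For $i\prec j$ in $S_1$, (5.3) and (5.4) give $k_j\beta_j<2k_i\beta_i\le2k_i\beta_j$. Hence

$$k_j<2k_i\quad\text{whenever }i\prec j\text{ in }S_1.\tag{5.6}$$

The minimal elements of $S_1$ form a free set. For each other $j\in S_1$, choose a predecessor $a\in S_1$ and $P_j\in\mathcal P_j$ with $W_{aj}P_j\ne0$. Then $\operatorname{rank}P_j\ge k_a>k_j/2$ by Lemma 5.2(b). This has two consequences.

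1. If $i\in S_1$ and $i\prec j$, then $W_{ij}P_j\ne0$. Indeed, the kernel in $E_j$ of a nonzero $v\in W_{ij}$ has dimension $k_j-k_i<k_j/2$.
2. If $l\in S_1$ and $j\prec l$, then $d_{jl}\le\delta_{P_j}$. Indeed, $a\prec l$, so $k_l<2k_a\le2\operatorname{rank}P_j$, and Lemma 5.2(a) applies.

For $\delta\in\{1,2,4\}$, let $S_1^\delta$ be the set of nonminimal elements $j$ of $S_1$ with $\delta_{P_j}=\delta$. We show that it is free.

Fix $j\in S_1^\delta$ and put $q\doteq q_{P_j}$. Then $\delta q^2\le k_j\beta_j<\tau_m$. By the definition of $\tau_m$,

$$(q+1)+\delta\,\frac{q(q+1)}2\le m.$$

In view of consequence 2, every subset of $S_1^\delta$ with at most $q+1$ elements is small, and therefore free. By consequence 1 and Lemma 5.2(c), $j$ cannot have $q+1$ predecessors in $S_1^\delta$. So $j$ and all its predecessors in $S_1^\delta$ form a set with at most $q+1$ elements, which is free. This gives

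$$\sum_{i\in S_1^\delta,\ i<j}d_{ij}<k_j,$$

as required. □

## 6 The quadratic classes and the main theorem

The lower bounds rest on the extreme point argument of [2,19], which we state in the form needed here.

**Lemma 6.1** *Let $K$ be a closed convex subset of a finite dimensional space, let $\varphi:C\to K$, and let $\mathcal V\doteq\{h\circ\varphi:h\text{ affine}\}$. Assume that:*

(i) *$h$ has bounded sublevel sets on $K$ whenever $h\circ\varphi$ is coercive;*

(ii) *each point of $K\setminus\varphi(C)$ is the center of an $(m+1)$-dimensional ball contained in $K$.*

*Then $\mathcal V$ has* (SD$_m$).

*Proof* Consider a regular problem with $f=h_0\circ\varphi$ and $g_i=h_i\circ\varphi$. Its relaxation consists of minimizing $h_0$ on $K$ subject to $h_i\le0$ for $i\ge1$. By (i) and regularity, $h_0$ has compact sublevel sets on the relaxed feasible set. The relaxation therefore has a solution $p$ that is an extreme point of that set.

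If $p\notin\varphi(C)$, the ball in (ii) has a diameter along which all the constraints are constant. This contradicts extremality. So $p\in\varphi(C)$, and the two problems have the same value. The relaxation is convex and satisfies the Slater condition, so it has a Lagrange multiplier. The same multiplier works for (P). □

For a definite space $L$, define $Q:\mathbb R^n\to L^*$ by $Q(x)(A)\doteq x^\top Ax$, and let $\Gamma\doteq\operatorname{co}Q(\mathbb R^n)$. Each positive definite $B\in L$ determines a compact base $\operatorname{co}\{Q(x):x^\top Bx=1\}$ of the cone $\Gamma$. In particular, $\Gamma$ is closed. Consider the following classes on $C=\mathbb R^n$:

$$\mathcal H(L)\doteq\{x^\top Ax+c:\ A\in L,\ c\in\mathbb R\},$$

$$\mathcal Q(L)\doteq\{x^\top Ax+\langle b,x\rangle+c:\ A\in L,\ b\in\mathbb R^n,\ c\in\mathbb R\}.$$

For the second one, the necessary condition of Theorem 3.2(c) is also sufficient. Sufficient conditions of this kind, in terms of eigenvalue multiplicities, were given in [3,17,26].

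**Theorem 6.2** *For a definite space $L$, the following are equivalent:*

(a) *$\mathcal Q(L)$ has* (SD$_m$);

(b) *$L$ satisfies* (M$_m$).

*Proof* (a) $\Longrightarrow$ (b): This is Theorem 3.2(c).

(b) $\Longrightarrow$ (a): We apply Lemma 6.1 with

$$\varphi(x)\doteq(x,Q(x)),\qquad K\doteq\{(x,Q(x)+z):\ x\in\mathbb R^n,\ z\in\Gamma\}.$$

The set $K$ is closed. It is convex because

$$sQ(x)+(1-s)Q(y)-Q(sx+(1-s)y)=s(1-s)Q(x-y).$$

If $f=h\circ\varphi$, then $h(x,Q(x)+z)=f(x)+z(A_f)$. A coercive $f$ has $A_f\succ0$, so (i) holds.

Next, let $e$ generate an extreme ray of $\Gamma$. We claim that $Q(E)\subseteq\mathbb R_+e$ for some $m$-dimensional subspace $E$. If the ray is exposed by $A\in L$, then $A$ is semidefinite and singular, and $Q(\ker A)\subseteq\mathbb R_+e$. The claim then follows from (M$_m$). Every extreme ray is a limit of exposed rays, by Straszewicz's theorem [22, Theorem 18.6] applied to a base of $\Gamma$. Compactness of the Grassmannian gives the claim in general.

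Now let $z\in\Gamma\setminus\{0\}$. Write $z=e+z'$, with $e$ as above and $z'\in\Gamma$. The map

$$E\times\mathbb R\ni(y,s)\mapsto\big(x+y,\ Q(x+y)-Q(y)+z+se\big)$$

is affine and injective, and sends the origin to $(x,Q(x)+z)$. For small $(y,s)$ we have $z+se-Q(y)\in\Gamma$, so the image lies in $K$. This proves (ii). □

The next example is the quadratic matrix program of [3], taken over $\mathbb R$, $\mathbb C$ or $\mathbb H$ as in [1,11].

**Example 6.3** Let $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ have real dimension $\delta$. Let $q\ge1$, $\xi\doteq n/(\delta q)$ and $p\doteq\lfloor\xi\rfloor$. If $p\ge1$, write $x=(X,w)$ with $X\in\mathbb F^{p\times q}$ and $w\in\mathbb R^{n-\delta qp}$. Let $L_{\delta,q}$ be the space of quadratic forms

$$\operatorname{Re}\operatorname{tr}(X^*HX)+H_{11}|w|^2,\qquad H=H^*\in\mathbb F^{p\times p}.$$

If $p=0$, let $L_{\delta,q}\doteq\mathbb RI$. In both cases the dimension is at least $p+\delta p(p-1)/2$. Since $\xi-p\le1-1/(\delta q)$,

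$$\frac{\delta\xi^2}2-p-\frac{\delta p(p-1)}2=\frac\delta2(\xi-p)(\xi+p)+\Big(\frac\delta2-1\Big)p\le\Big(\delta-\frac1q+1\Big)\xi\le n.$$

Therefore

$$\dim L_{\delta,q}\ge\frac{n^2}{2\delta q^2}-n.\tag{6.1}$$

*If $(q+1)(\delta q+2)/2>m$, then $\mathcal H(L_{\delta,q})$ has* (SD$_m$). We apply Lemma 6.1 with $\varphi=Q$ and $K=\Gamma$. Condition (i) holds as in Theorem 6.2. If $p=0$, then $Q$ is onto $\Gamma$. If $p\ge1$, then $\Gamma$ is the cone of semidefinite Hermitian matrices, and $Q(\mathbb R^n)$ contains all those of rank at most $q$. A matrix of rank $\rho>q$ is the center of a ball in $\Gamma$ of dimension

$$\rho+\frac{\delta\rho(\rho-1)}2\ge\frac{(q+1)(\delta q+2)}2>m.$$

Thus (ii) holds.

*If $\delta q\ge m$ and $n\ge m$, then $\mathcal Q(L_{\delta,q})$ has* (SD$_m$). By Theorem 6.2 it is enough to check (M$_m$), which is clear for $p=0$. For $p\geq1$, a singular semidefinite form comes from a singular $H$. Its kernel contains all $(X,0)$ with $HX=0$, and so has dimension at least $\delta q$.

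We can now prove the main result.

**Theorem 6.4** *Let $n,m\ge1$, and consider classes satisfying* (H1), (H2) *and* (SD$_m$).

(a) *Their largest dimension satisfies*

$$\frac{n^2}{2\tau_m}-n+1\ \le\ N(n,m)\ \le\ \frac{n^2}{2\tau_m}+8n+1.$$

(b) *A tiltable one exists if, and only if, $m\le n$. In that case*

$$\frac{n^2}{2\sigma_m}+1\ \le\ N_{\rm t}(n,m)\ \le\ \frac{n^2}{2\sigma_m}+2n+1,$$

*and the value $N_{\rm t}(n,m)$ is attained by a class $\mathcal Q(L)$ with $L$ a Vinberg space.*

*Proof* The upper bounds follow from Theorem 3.2, together with Theorem 5.5 in (a) and Theorem 5.3 in (b). The necessity of $m\le n$ follows from (M$_m$).

For existence and the lower bounds, use Example 6.3 with a pair $(\delta,q)$ attaining the relevant minimum in (1.1). Then apply (6.1) and the equalities $\dim\mathcal H(L)=\dim L+1$ and $\dim\mathcal Q(L)=\dim L+n+1$.

Finally, let $\mathcal V$ be a tiltable class with (SD$_m$) of largest dimension. By Theorem 3.2, Lemma 2.1 and Theorem 4.1, there is a Vinberg space $L$ with (M$_m$) and $\dim L=\dim L(\mathcal V)$. By Theorem 6.2, $\mathcal Q(L)$ has (SD$_m$), and its dimension is at least that of $\mathcal V$. □

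The leading terms give the exact asymptotics as $n/m\to\infty$ in (a), and as $n/m^2\to\infty$ in (b). It is essential that classes are linear spaces, since the convex functions form an infinite dimensional cone in which the Slater condition suffices. The function $u$ in (H2) cannot be omitted either.

**Example 6.5** Let $K$ be a simplex of any dimension $d\ge m$. Let $C\subseteq\mathbb R^m$ be a disjoint union of $m$-simplices, one for each $m$-dimensional face of $K$, with $0\in\operatorname{int}C$. Let $\varphi$ map each of them affinely onto its face. Lemma 6.1 gives a space of dimension $d+1$ with (SD$_m$). It satisfies (H1), contains the constants, and consists of coercive functions. Its dimension is unbounded although $n=m$ is fixed.

## 7 Two applications: joint ranges and tight immersions

Dines' theorem [10] says that any two forms in $\mathbb S^n$ have a convex joint range. The next result determines, up to $O(n)$, how much of $\mathbb S^n$ a definite space can retain when two is replaced by $m$.

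**Corollary 7.1** *Among the definite spaces $L\subseteq\mathbb S^n$ such that*

$$\{(x^\top A_1x,\dots,x^\top A_mx):\ x\in\mathbb R^n\}\ \text{ is convex for all }A_1,\dots,A_m\in L,$$

*the largest dimension lies between $n^2/(2\tau_m)-n$ and $n^2/(2\tau_m)+7n$.*

*Proof* We show that such a space satisfies (Y$_m$). Suppose that no nonnegative combination of $A_1,\dots,A_m\in L$ is positive definite. Take $Z$ as in (2.1), a matrix $B\succ0$ in $L$, and $\varepsilon>0$.

The vector $(\langle A_i-\varepsilon B,Z\rangle)_i$ has negative coordinates. It belongs to the convex hull of the joint range of the matrices $A_i-\varepsilon B$, and hence to that range. So some unit vector $x$ satisfies $x^\top(A_i-\varepsilon B)x<0$ for all $i$. Letting $\varepsilon\to0$ proves (Y$_m$), and Theorem 5.5 gives the upper bound.

For the lower bound, take $L_{\delta,q}$ with $(\delta,q)$ attaining $\tau_m$. Any nonempty subset of $\Gamma$ defined by $m$ linear equations is closed, convex and contains no line, so it has an extreme point. By property (ii), verified in Example 6.3, this point lies in $Q(\mathbb R^n)$. The joint range is therefore a linear image of $\Gamma$, and (6.1) applies. □

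A smooth immersion of a closed connected manifold $M$ is *tight* if, for each $k$, every Morse height function has exactly $\dim H_k(M;\mathbb Z_2)$ critical points of index $k$. Kuiper [18] proved that the image of a tight immersion of an $n$-manifold spans at most $n(n+3)/2$ dimensions; see also [8]. Combining his reduction to Hessians with Theorem 5.3 gives a bound of order $n+n^2/m^2$ when the homology vanishes in positive degrees below $m$.

**Corollary 7.2** *Let $1\le m\le n$, and let $M$ be a closed connected $n$-manifold with $H_k(M;\mathbb Z_2)=0$ for $0<k<m$. If $M$ has a smooth tight immersion into $\mathbb R^N$ whose image lies in no hyperplane, then*

$$N\le\frac{n^2}{2\sigma_m}+2n.$$

*Proof* Consider the minimum point of a Morse height function. Kuiper's argument [8,18] shows that the map sending a normal vector at this point to the Hessian of its height function is injective. Its image $L$ is a definite space of dimension $N-n$. Fix $B\succ0$ in $L$.

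Suppose that $A\in L$ is positive semidefinite, with kernel of dimension $k$, $0<k<m$. For small $\varepsilon>0$, the matrix $A-\varepsilon B$ is nonsingular of index $k$. The corresponding critical point persists for nearby Morse height functions, which contradicts tightness. Hence $L$ satisfies (M$_m$), and Theorem 5.3 applies. □
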